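# The Exact Size of Universal Restricted Boltzmann Machines in Almost Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the smallest number of hidden units with which a restricted Boltzmann machine (RBM) can approximate every distribution on $\{0,1\}^n$. Counting parameters shows that $\lceil 2^n/(n+1)\rceil-1$ hidden units are necessary, while published constructions use exponentially many more. We prove that, for all sufficiently large $n$, an RBM with $m$ hidden units represents every strictly positive distribution exactly as soon as $(m+1)(n+1)\ge 2^n+17\log_2^2 n$. Consequently, the counting bound is the exact answer for a set of $n$ of density one, and it is off by at most one unit for every large $n$. The proof constructs many networks that compute the same affine function and shows that one of them has a surjective derivative. The same bounds hold for the width of ReLU networks that compute all real functions on the cube.

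## 1. Introduction

How large a model must be to express every distribution is a basic question about generative models. For the RBM, let $m^*(n)$ be the smallest number of hidden units for which the model is dense in the set of distributions on $\{0,1\}^n$. The model has $(m+1)(n+1)-1$ parameters, which gives

$$m^*(n)\ \ge\ L(n):=\Big\lceil \frac{2^n}{n+1}\Big\rceil-1. \tag{1}$$

However, having enough parameters does not make a model universal. For example, $L(3)=1$, but two hidden units do not suffice for three visible units (Montúfar & Morton, 2015). Determining $m^*(n)$ has remained open; see the survey of Montúfar (2018).

The difficulty is that every hidden unit adds a convex function to the log-probability, with a fixed positive coefficient. Known constructions spend some parameters of each unit to overcome this constraint. **To reach (1), exponentially many units must together waste fewer parameters than a single unit contains.**

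**First, we reduce universality to a property of one ReLU network.** It suffices to find a network whose units sum to an affine function on the cube and whose derivative with respect to the parameters is surjective.

**Second, we construct many networks with the same sum.** We divide the cube into small subcubes and order each by a linear form. Each unit contributes one kink to each of about $n$ subcubes. On every subcube, the kinks add up to the same parabola, which $O(\log n)$ further units cancel. Two kinks of equal strength can exchange places without changing the sum.

**Third, we use these exchanges to make the derivative surjective.** Each exchange changes one row of a matrix that controls the rank. We arrange that the row differences are linearly independent, and multilinearity of the determinant then yields a network of full rank.

**Contributions.** (1) We prove $m^*(n)\in\{L(n),L(n)+1\}$ for all large $n$. (2) We prove $m^*(n)=L(n)$ for a set of $n$ of density one, including all large $n$ with $n+1$ prime. (3) We obtain the same results for exact representation and for ReLU networks.

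## 2. Related works

**Universal approximation by RBMs.** Table 1 lists the earlier bounds. The closest work is that of Montúfar & Rauh (2017), who let one hidden unit control a star of monomials and cover all monomials by stars. The Turán systems of Pikhurko (2025) can remove the logarithm from that covering bound. A typical star has only about $n/2$ members, however, so this route still loses a factor of at least $2-o(1)$. We use their star construction to cancel one quadratic polynomial.

*Table 1. Numbers of hidden units that suffice for universal approximation.*

| Work | Hidden units |
|---|---|
| Le Roux & Bengio (2008) | $2^n+1$ |
| Younes (1996) | $2^n-n-1$ |
| Montúfar & Ay (2011) | $2^{n-1}-1$ |
| Montúfar & Rauh (2017) | $2(\ln n+1)2^n/(n+1)-1$ |
| This paper, all large $n$ | $L(n)+1$ |
| This paper, almost all $n$ | $L(n)$, **which is optimal** |

**Dimension and rank.** Cueto et al. (2010) expressed the dimension of the tropical RBM through the linear space in Definition 3.2. Montúfar & Morton (2017) proved that the RBM always has the expected dimension. Full dimension only provides an open set of representable functions. The usual passage from an open set to the whole space doubles the number of terms and uses both signs. It appears for tensor ranks in Blekherman & Teitler (2015) and for neural networks in Madden & Thrampoulidis (2024). Theorem 3.3 is a version of that scaling argument, and our task is to meet its hypothesis without doubling.

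## 3. Construction

### 3.1. Preliminaries: RBMs and the main theorem

Let $\mathcal A$ be the space of affine functions on $\{0,1\}^n$, and let $[t]_+=\max(t,0)$. An RBM with $m$ hidden units represents the distributions proportional to $e^{F}$, where

$$F=a+\sum_{i=1}^m\log(1+e^{\ell_i}),\qquad a,\ell_1,\dots,\ell_m\in\mathcal A. \tag{2}$$

**Theorem 3.1 (Size of a universal RBM, proved in Appendix F).** *For all sufficiently large $n$, if $(m+1)(n+1)\ge 2^n+17\log_2^2n$, then every function $\{0,1\}^n\to\mathbb R$ has the form (2). Every such function also has the form $a+\sum_{i=1}^m[\ell_i]_+$.*

From now on, $n$ is sufficiently large and all implied constants are absolute.

### 3.2. Revisiting universality from ReLU networks

**Definition 3.2.** Let $\ell_1,\dots,\ell_m\in\mathcal A$ have no zero on the cube, and put $H_i=\{x:\ell_i(x)>0\}$. The family is *balanced* if $\sum_i[\ell_i]_+\in\mathcal A$. It is *spanning* if

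$$U:=\mathcal A+\sum_i\mathbf 1_{H_i}\mathcal A$$

is the space of all real functions on the cube.

**Theorem 3.3 (proved in Appendix A).** *If there is a balanced spanning family of size $m$, then both conclusions of Theorem 3.1 hold for this $m$.*

We will construct such a family with $M+\kappa$ members, where the parameters are as follows. Choose $j\in\{\lceil4\log_2n\rceil,\lceil4\log_2n\rceil+1\}$ so that $q=n-j-1$ is odd. Put

$$\kappa=j+2,\qquad r=n-\kappa=q-1,\qquad N=2^\kappa.$$

Let $M$ be the least integer satisfying

$$(n+1)M+r(\kappa+1)\ge 2^n+104\kappa, \tag{3}$$

and put $T=\lfloor M/2^{r+1}\rfloor$. Since $n+1=q+\kappa$, we have

$$T=\Theta(n^3),\qquad N=\Theta(nT),\qquad N/2-qT=\kappa T+O(n). \tag{4}$$

### 3.3. Writing a parabola as a sum of kinks

**Lines and clusters.** Write $x=(y,z)$ with $y\in\{0,1\}^\kappa$ and $z\in\{0,1\}^r$. Write $y=(v,g,h)$, where $v\in\{0,1\}^j$ and $g,h$ are bits. For an odd integer $s\in(2^{j-2},2^{j-1})$, define

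$$k(y)=\sum_{i=0}^{j-1}2^iv_i+sh,\qquad k_0=\frac{2^j+s-1}{2},\qquad \lambda(y)=32(k(y)-k_0)+4g+2h-3.$$

The affine function $\lambda$ is injective, and complementing $y$ changes its sign. *Line $z$* consists of the $N$ points $(y,z)$, ordered by $\lambda$. We name points by their $\lambda$-values and write $\Lambda$ for the largest value.

The points with a given $k$ form a *cluster* with centre $c=32(k-k_0)$. For $s\le k<2^j$, the cluster is *full* and has points $c\pm1,c\pm3$. The other clusters form two *tails*. Clusters in the right tail have points $c-1,c+3$.

A *gap* is a pair of consecutive points. Its *vector* is the difference of their $y$-coordinates, right minus left. The gaps to the right of the point $-1$ form the *half* $(z,+)$, and those to its left form the half $(z,-)$. These halves have $N/2$ and $N/2-1$ gaps, respectively.

**Lemma 3.4 (proved in Appendix B).** *One can choose $s$ so that:*

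1. *$32k_0+9=q\mu$ for an integer $\mu$.*
2. *For every proper subspace of $\mathbb R^\kappa$, each half has $\Omega(N/\sqrt n)$ gaps whose endpoints lie in full clusters and whose vectors lie outside the subspace.*

We fix such an $s$.

**Definition 3.5.** A *profile* gives each point of a line a number, called its slope, with slope $-1$ at the point $-1$. Every gap with endpoints $p<p'$, slopes $\theta,\theta'$ and midpoint $\bar p$ must be of one of two kinds:

- a *bond*, meaning $\theta=\bar p=\theta'$;
- a *slot*, meaning $\theta<\bar p<\theta'$.

The *mass* of a slot is $w=\theta'-\theta$. Its *position* is the unique $\tau\in(p,p')$ with

$$\theta(\tau-p)+\theta'(p'-\tau)=\bar p\,(p'-p). \tag{5}$$

**Lemma 3.6 (proved in Appendix C).** *For every profile and every point $\lambda$ of the line,*

$$\sum_{\text{slots in the }+\text{ half}}w[\lambda-\tau]_+\ +\sum_{\text{slots in the }-\text{ half}}w[\tau-\lambda]_+=\tfrac12(\lambda+1)^2.$$

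Lemma 3.6 allows different lines to have different numbers of kinks while computing the same function.

**The base profile.** Let $W=\{2,\dots,26\}$. We start from the following profile.

1. In a full cluster, the points $c\pm1$ have slopes $c\pm1$.
2. The *junction* between full clusters with centres $c$ and $c+32$ has a state $(a,a')\in\{2,\dots,14\}^2$. The points $c+3$ and $c+29$ have slopes $c+1+a$ and $c+31-a'$. This gives three slots of masses $a$, $30-a-a'$ and $a'$. To the right of $0$, the states run periodically through all 169 pairs.
3. The remaining positive points $c-1$ and $c+3$ initially have slopes $c-7$ and $c+9$. Each tail gap then has mass 16, with both slopes at distance 8 from its midpoint.
4. Omitting the outermost gap, divide the right tail from the outside into *periods* of 75 gaps, leaving any remainder unchanged. Divide each period into 25 consecutive triples of gaps, indexed by $w\in W$. In triple $w$, raise the first interior slope by $\lfloor(16-w)/2\rfloor$ and lower the second by $\lceil(16-w)/2\rceil$. The middle slot now has mass $w$, and we call it *marked*.
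5. Define the slopes at negative points by odd reflection, and reflect the periods and marks as well. Finally, lower the first and last slopes of the line by 1.

Every gap is a slot with mass in $W$. Each half has total mass $32k_0+9=q\mu$. If $b_w$ counts the slots of mass $w$ in the $+$ half, then $b_w=\Theta(N)$, and the other half has $b_w+O(1)$ such slots.

Triple 24 has masses $12,24,12$ and is symmetric under reflection. Its positions therefore satisfy

$$12\tau_1+12\tau_3=24\tau_2. \tag{6}$$

Call $[-2000T,2000T]$ the *central zone*. A gap is *eligible* if it is at least 1000 clusters away from the central zone and from both tails.

**Lemma 3.7 (Editing a profile, proved in Appendix C).** *In one half, let $\mathcal B$ be a set of $O(\kappa T)$ eligible gaps, pairwise at least 1000 clusters apart. Let $n_w=b_w+O(\kappa T)$, for $w\in W$, be integers such that $\sum_wwn_w=q\mu$ and $|\mathcal B|+\sum_wn_w$ is the number of gaps in the half. The base profile can be changed within that half, outside the central zone and the tails, so that:*

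1. *the bonds are exactly $\mathcal B$;*
2. *there are exactly $n_w$ slots of each mass $w\in W$;*
3. *each bond has a slot of every mass in $W$ on each side, within 200 clusters.*

### 3.4. Hidden units for the slots

**Homes and masses.** Set $t_w=\lfloor b_w/q\rfloor$ for $w\ge4$. Determine the integers $t_2,t_3$ from

$$\sum_wt_w=T,\qquad \sum_wwt_w=\mu.$$

Since $\sum b_w=N/2$ and $\sum wb_w=q\mu$, equation (4) gives

$$qt_w=b_w+O(\kappa T),\qquad t_w=\Theta(T). \tag{7}$$

Each half $(z,\sigma)$ is the *home* of $t_w$ units of mass $w$. The $i$-th of these units holds an *anchor*. This is the marked slot of mass $w$ in the $i$-th outermost period of the opposite half $(z,-\sigma)$.

In $M-2^{r+1}T$ of the homes, replace the first unit of mass 24 by two units of mass 12. Anchor them in the two other slots of its triple. The sign $\sigma$ and the parity of the Hamming weight of $z$ divide the halves into four *classes*. We spread the replacements as evenly as possible over these classes. There are now $M$ units, and every home has total mass $\mu$.

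**Assignments.** Suppose that each line has a profile obtained from Lemma 3.7. An *assignment* gives each unit with home $(z,\sigma)$, in addition to its anchor, one slot in each half $(z\oplus e_l,\sigma)$, for $1\le l\le r$. Every slot must be held by exactly one unit, whose mass equals that of the slot.

Let unit $u$ have mass $w$, anchor position $\tau_0$ and other positions $\tau_1,\dots,\tau_r$. Its affine function is

$$\ell_u(y,z')=w\sigma\Big(\lambda(y)-\tau_0-\sum_{l=1}^r(\tau_l-\tau_0)\mathbf 1[z'_l\ne z_l]\Big). \tag{8}$$

The assignment is *admissible* if every unit satisfies

$$|\tau_l|+|\tau_{l'}|>\Lambda-|\tau_0|\qquad(1\le l<l'\le r). \tag{9}$$

**Cancelling units.** Write $-\frac12(\lambda(y)+1)^2=\text{const}+\sum_{i=1}^\kappa y_ia_i(y)$ with each $a_i$ affine. Following Montúfar & Rauh (2017, Lemma 5), add the $\kappa$ functions

$$a_i(y)+C(2y_i-1),\qquad C>\max_{i,y}|a_i(y)|. \tag{10}$$

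**Theorem 3.8 (proved in Appendix D).** *For an admissible assignment, each $\ell_u$ is negative outside the $q$ lines in which $u$ holds slots. The functions (8) and (10) form a balanced family.*

### 3.5. Obtaining full rank by exchanges

A unit has $q$ parameters that move its kinks independently. They control all jumps across slots. The remaining equations, one per bond and one per line, must be controlled by the coefficients of $y$, the cancelling units and the affine term. We organize these equations as follows.

**Links and tasks.** A *group* is a numbered list of all units with the same home and mass. A *task* specifies two units of equal mass, and a *link* consists of $\kappa$ tasks. There are two kinds of links.

- Every two consecutive units in a group have an *internal link*. All its tasks specify that pair.
- Fix a Hamiltonian path $z^1,\dots,z^{2^r}$ of the $r$-cube. For every $w$, $\sigma$ and $i\le 2^r-2$, an *external link* joins the groups of mass $w$ at $(z^i,\sigma)$ and $(z^{i+2},\sigma)$. Its $a$-th task specifies the $a$-th unit of each group.

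The groups fall into $25\cdot4=100$ components, and there are $M-100$ links.

For each $z\notin\{e_1,\dots,e_r\}$, take the link between the first two units of mass 2 with home $(z,-)$. Call one of its tasks an *anchor task*. Its vector is the sum of the vectors of the non-anchor gaps between the two anchors. This vector is nonzero, because such gaps exist and $\lambda$ increases across each. All other tasks are *bond tasks*.

**Theorem 3.9 (proved in Appendix E).** *There are profiles from Lemma 3.7, an assignment, and an injection from bond tasks to bonds with the following properties. Here the vector of a bond task is that of its bond, and bonds outside the image are called free.*

1. *The two units of a bond task hold slots on opposite sides of its bond, within 200 clusters.*
2. *The vectors of the tasks in each link form a basis of $\mathbb R^\kappa$.*
3. *The tensors $z\otimes d$ of the free bonds are linearly independent, where $z$ is the line and $d$ is the vector of the bond.*
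4. *The assignment is admissible after exchanging any set of tasks. Exchanging a bond task swaps the two slots in property 1, and exchanging an anchor task swaps the two anchors.*

**Theorem 3.10 (proved in Appendix F).** *After some set of these exchanges, the family (8), (10) is spanning.*

Every choice of exchanges is balanced by Theorem 3.8. Theorem 3.10 therefore supplies the family required by Theorem 3.3.

## 4. Applications

### 4.1. The exact number of hidden units

Let $e(n)$ be the least nonnegative residue of $-2^n$ modulo $n+1$. Thus $(L(n)+1)(n+1)=2^n+e(n)$.

**Corollary 4.1 (proved in Appendix G).** *For all sufficiently large $n$,*

$$L(n)\le m^*(n)\le L(n)+1,$$

*and $m^*(n)=L(n)$ whenever $e(n)\ge17\log_2^2n$. This condition holds for a set of $n$ of natural density one, and for all large $n$ with $n+1$ prime.*

### 4.2. The width of ReLU networks on the cube

**Corollary 4.2 (proved in Appendix G).** *The same statements hold for the least $m$ such that every real function on the cube has the form $a+\sum_{i=1}^mc_i[\ell_i]_+$, with $a,\ell_i\in\mathcal A$. They hold both when the $c_i$ are arbitrary and when all $c_i$ equal 1.*

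Thus, in almost every dimension, allowing negative output weights does not save a single unit.

## 5. Conclusion

Parameter counting gives the exact size of a universal RBM for almost every $n$, and it is within one unit for all large $n$. Two questions remain. For the exceptional dimensions, which include those with $n+1$ a power of two, we do not decide between $L(n)$ and $L(n)+1$. Our threshold on $n$ is also very large, so the proof does not settle small cases.

## Appendix A. Proof of Theorem 3.3

Put $a_0=\sum_i[\ell_i]_+\in\mathcal A$. Since the family is spanning, we can write every function as $f=a^f+\sum_i\mathbf 1_{H_i}\eta_i^f$, with $a^f,\eta_i^f\in\mathcal A$ depending linearly on $f$. Define

$$G_K(f)=a^f-Ka_0+\sum_i\log\big(1+\exp(K\ell_i+\eta_i^f)\big).$$

No $\ell_i$ vanishes on the cube. Hence $G_K(f)\to f$ as $K\to\infty$, uniformly for $f$ in bounded sets.

Fix a target $f_0$. For large $K$, the continuous map $f\mapsto f_0+f-G_K(f)$ sends the closed unit ball around $f_0$ into itself. Brouwer's theorem gives an $f$ with $G_K(f)=f_0$, so $f_0$ has the form (2).

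For large $K$, the signs of $K\ell_i+\eta_i^{f_0}$ and $\ell_i$ also agree. Therefore

$$f_0=a^{f_0}-Ka_0+\sum_i[K\ell_i+\eta_i^{f_0}]_+.\qquad\square$$

## Appendix B. Proof of Lemma 3.4

**Choosing the shift.** We have $32k_0+9=16(2^j+s)-7$. Since $q$ is odd, oddness of $s$ and property 1 specify one residue class modulo $2q$. This class has $\Theta(2^j/n)\ge n^2$ members in $(2^{j-2},2^{j-1})$.

Let $\|\cdot\|$ denote distance to the nearest integer, and put $\rho=n^{-1/2}$. We claim that some member satisfies

$$\|s/2^i\|\ge\rho\qquad(1\le i<j). \tag{11}$$

If $2^i\le n^2$, the members run periodically through the $2^{i-1}$ odd residues modulo $2^i$. At most $2\rho2^i$ of these residues violate (11).

If $2^i>n^2$, the violating numbers lie in at most $2^{j-i}$ intervals of length $2\rho2^i$. Each interval contains $O(\rho2^i/q)$ members.

In both cases, the violating fraction is $O(\rho)$. Since $j\rho=o(1)$, the claim follows.

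**The gap vectors.** Fix a nonzero linear functional $\alpha=(\alpha_0,\dots,\alpha_{j-1},\alpha_g,\alpha_h)$. For $0\le k'<2^{j-1}$, put $k=k'+s$. Clusters $k$ and $k+1$ are full.

Write $\operatorname{bin}$ for the vector of binary digits, and put $\delta=\operatorname{bin}(k)-\operatorname{bin}(k')$. Three gaps starting in cluster $k$ have vectors

$$e_h-\delta,\qquad \delta+e_g-e_h,\qquad \operatorname{bin}(k+1)-\operatorname{bin}(k')-e_g-e_h.$$

Suppose first that $\alpha_i=2^i\alpha_0$ for all $i<j$. The values of $\alpha$ on these vectors are

$$\alpha_h-s\alpha_0,\qquad s\alpha_0+\alpha_g-\alpha_h,\qquad (s+1)\alpha_0-\alpha_g-\alpha_h.$$

They all vanish only if $\alpha=0$. Thus every $k'$ supplies a gap on which $\alpha$ is nonzero.

Otherwise, let $i\ge1$ be the largest index with $\alpha_i\ne2\alpha_{i-1}$. Let $\chi_l$ be the carry into position $l$ when adding $k'$ and $s$. Since $\chi_0=\chi_j=0$,

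$$\langle\alpha,\delta\rangle=\sum_{l<j}\alpha_ls_l+\sum_{l=1}^{i}(\alpha_l-2\alpha_{l-1})\chi_l.$$

For uniform $k'$, we have $\Pr(\chi_{i-1}=1)=(s\bmod2^{i-1})/2^{i-1}$. Hence

$$\Pr(\chi_{i-1}\ne s_{i-1})=2\|s/2^i\|\ge2\rho.$$

On this event, flipping bit $i-1$ of $k'$ changes $\chi_i$ and no lower carry. It follows that $\langle\alpha,e_h-\delta\rangle\ne0$ for at least a fraction $\rho$ of all $k'$.

The line therefore has $\Omega(N/\sqrt n)$ suitable gaps. Complementing $y$ reflects the line and preserves gap vectors, so the same bound holds in each half. $\square$

## Appendix C. Proofs of Lemma 3.6 & Lemma 3.7

**Lemma 3.6.** Regard the left side as a function $\psi$ of a real variable $t$. Then $\psi(-1)=0$, and the derivative of $\psi(t)-t$ at each point of the line is its assigned slope.

By (5), or by the definition of a bond, the increment of $\psi(t)-t$ across a gap $(p,p')$ is $(p'^2-p^2)/2$. Thus $\psi(t)$ and $(t+1)^2/2$ have the same increments and agree at $-1$. $\square$

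**Lemma 3.7.** For each gap in $\mathcal B$, reset the junctions within two clusters to state $(8,8)$. Then set both endpoint slopes of the gap equal to its midpoint. The two adjacent gaps remain slots, with the following masses.

| New bond | Masses of the adjacent slots |
|---|---|
| $(c-1,c+1)$ | $9$ and $9$ |
| $(c-3,c-1)$ or $(c+1,c+3)$ | $3$ and $21$ |
| $(c+3,c+29)$ | $15$ and $15$ |

The number of slots and the total mass are now correct, and each individual count is off by $O(\kappa T)$.

In $\mathbb Z^W$, put $\Delta_w=e_{w+1}-e_w$. The required correction is $\sum_{w=2}^{25}c_w\Delta_w$, where the $c_w=O(\kappa T)$ are integers with sum zero.

Changing a junction from $(a,a')$ to $(a+1,a')$ changes the counts by $\Delta_a-\Delta_{29-a-a'}$. These moves include

$$\Delta_a-\Delta_{13}\quad(2\le a\le13),\qquad \Delta_2-\Delta_b\quad(13\le b\le25).$$

Hence $O(\kappa T)$ moves and reverse moves achieve the correction.

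Every state occurs at $\Theta(N)$ junctions in the half. Only $O(\kappa T)=o(N)$ junctions lie within 1000 clusters of a bond, the central zone or a tail. We can therefore make all moves at distinct junctions outside these regions.

Each bond then still has 169 consecutive unchanged junctions on each side within 200 clusters. They contain every mass in $W$. $\square$

## Appendix D. Proof of Theorem 3.8

For a unit with home $(z,\sigma)$, we have $\sigma\tau_0=-|\tau_0|$ and $\sigma\tau_l=|\tau_l|$ for $l\ge1$. This includes the slot $(-1,1)$, whose position is $0$.

If $z'$ differs from $z$ in at least two coordinates $l,l'$, then (8) and (9) give

$$\ell_u(y,z')\le w(\Lambda-|\tau_0|-|\tau_l|-|\tau_{l'}|)<0.$$

On each remaining line, $\ell_u=w\sigma(\lambda-\tau)$, where $\tau$ is the position of the slot held there. Positions lie strictly between points, so $\ell_u$ has no zero on the cube.

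Now sum $[\ell_u]_+$ on a fixed line. A non-anchor slot contributes exactly its term in Lemma 3.6. An anchor contributes its term in that lemma plus $w(\sigma\lambda+|\tau_0|)$, where $\sigma$ is the sign of the unit's home.

The two homes on the line both have mass $\mu$, so the extra multiples of $\lambda$ cancel. By (6), the sum of $w|\tau_0|$ over the anchors is the same on every line. Consequently,

$$\sum_u[\ell_u]_+=\tfrac12(\lambda+1)^2+\text{const}.$$

The $i$-th function in (10) has no zero, and its positive part is $y_i(a_i+C)$. Adding these positive parts leaves $C\sum_iy_i+\text{const}$, which is affine. $\square$

## Appendix E. Proof of Theorem 3.9

**Step 1: counting bonds.** Let $t(z,\sigma)\in\{T,T+1\}$ count the units with home $(z,\sigma)$. The number of bonds in this half must be

$$B(z,\sigma)=\frac N2-\mathbf 1[\sigma=-]-t(z,-\sigma)-\sum_{l=1}^rt(z\oplus e_l,\sigma)=\kappa T+O(n).$$

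Tasks whose homes have sign $\sigma$ and parity $\pi$ will use bonds in the class with sign $\sigma$ and parity $1-\pi$.

Each class is home to $M/4+O(1)$ units. A class of sign $\sigma$ therefore has

$$2^{n-2}-qM/4-\mathbf 1[\sigma=-]2^{r-1}+O(n)$$

bonds and receives

$$\kappa M/4-\mathbf 1[\sigma=-]2^{r-1}+O(n)$$

bond tasks. Let $E_1,\dots,E_4$ be the exact differences, bonds minus tasks. By the minimality of $M$ in (3),

$$E_i=\tfrac14\big(2^n-(n+1)M\big)+O(n)=r\kappa/4+O(n)>0.$$

Altogether there are $2^n-2^r-qM$ bonds and $\kappa(M-100)-(2^r-r)$ bond tasks. Thus (3) gives

$$\sum_iE_i=2^n-(n+1)M+100\kappa-r\le(r-4)\kappa.$$

**Step 2: allocating free bonds.** We have $\sum_i\lceil E_i/\kappa\rceil\le r$. Choose $\lceil E_i/\kappa\rceil$ halves in class $i$ so that the $z$-vectors of all chosen halves are linearly independent. To do this, use $e_1$ for one odd half. For each later half, take a new index $l$ and use $e_l$ or $e_1+e_l$, according to the required parity.

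Allocate $E_i$ free bonds to the chosen halves of class $i$, at most $\kappa$ to each.

**Step 3: allocating numbers of tasks.** Send the tasks of an external link between $(z^i,\sigma)$ and $(z^{i+2},\sigma)$ to the half $(z^{i+1},\sigma)$. Each half receives at most $25\kappa$ such tasks.

Fix a class of homes and its receiving class. Identify them with the two sides of the bipartite $r$-cube. Each home must send $\kappa T+O(n)$ internal bond tasks. Each receiving half has $\kappa T+O(n)$ bonds still unallocated. The two totals are equal.

Start by sending $\lfloor\kappa T/r\rfloor$ tasks along every edge. The remaining signed supplies sum to zero and are bounded in absolute value by an integer $D=O(n)$.

Every vertex set $S$ of the cube has at least $\min(|S|,2^r-|S|)$ boundary edges, and its net supply is at most $D\min(|S|,2^r-|S|)$. The integral max-flow min-cut theorem therefore gives a correcting flow of absolute value at most $D$ on every edge.

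Every edge now carries $\kappa T/r+O(n)=(1+o(1))\kappa T/r$ tasks, and all vertex totals are exact.

**Step 4: choosing directions.** At one home, label the internal bond tasks with directions $1,\dots,r$, using the multiplicities from Step 3. The external tasks involving this home already have directions.

Call two bond tasks neighbours if they share a unit of this home. Each task has $O(\kappa)$ neighbours, and two external neighbours have different directions.

Choose the labelling that minimizes the number of neighbouring pairs with equal directions. Suppose an internal task with direction $l$ belongs to such a pair. Look for another internal task such that:

- its direction occurs at no neighbour of the first task;
- none of its own neighbours has direction $l$.

These conditions exclude $O(\kappa^2T/r)=o(\kappa T)$ tasks, so such a task exists. Swapping the two labels reduces the number of bad pairs, a contradiction. Hence the bond tasks involving any one unit are sent to distinct lines.

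**Step 5: positioning bonds.** Process the bond tasks one at a time. For each, choose an eligible gap in its allocated half, at least 1000 clusters from all gaps already chosen there. Require its vector to lie outside the span of the vectors already chosen for its link, including the anchor vector if there is one.

Lemma 3.4 offers $\Omega(N/\sqrt n)=\Omega(T\sqrt n)$ gaps. Eligibility and spacing exclude only $O(\kappa T)$ of them, so the choice is always possible. This proves property 2.

Position the free bonds in the same way, making their vectors independent within each half. Together with Step 2, this proves property 3.

For each half $(z,\sigma)$, let $n_w$ count the units of mass $w$ with home $(z,-\sigma)$ or $(z\oplus e_l,\sigma)$ for some $l$. By (7), $n_w=b_w+O(\kappa T)$. Their total mass is $q\mu$, and their total number is correct by Step 1. Apply Lemma 3.7 with these counts.

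**Step 6: assigning slots.** The anchors are already assigned. Give the two units of each bond task slots of their mass on opposite sides of its bond, as provided by Lemma 3.7. Step 4 ensures that no unit is asked for two slots in one line. The spacing of bonds ensures that no slot is used twice. This proves property 1.

Call a unit *deep* if its anchor is in one of the outermost $\lceil T/\sqrt n\rceil$ periods. Each group has $T/\sqrt n+O(1)$ deep units. A period has length less than 1300, so

$$\Lambda-|\tau_0|\le2000T\ \text{ for all units},\qquad \Lambda-|\tau_0|<Tn^{-1/4}\ \text{ for deep units}. \tag{12}$$

In each half $(z,\sigma)$, and for each mass separately, assign the remaining slots in three stages. A unit is *unused* if it holds no slot in this half yet.

1. Give the $O(Tn^{-1/4})$ slots with $|\tau|\le Tn^{-1/4}$ to unused non-deep units with home $(z\oplus e_1,\sigma)$. There are $\Theta(T)$ such units, since tasks in this half use only $O(\kappa T/r)$ units from that home.
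2. Give the other $O(T)$ slots in the central zone to unused deep units from the homes $(z\oplus e_l,\sigma)$. There are $\Omega(T\sqrt n)$ such units, since tasks in this half use $O(\kappa T)$ units in total.
3. Match the remaining slots to the remaining units from those homes arbitrarily. Their numbers agree by Step 5.

Every non-anchor position of a deep unit has absolute value greater than $Tn^{-1/4}$. Every other unit has at most one position in the central zone, namely the one in direction 1. By (12), both kinds of units satisfy (9).

A bond exchange swaps two positions outside the central zone. An anchor exchange swaps the anchors of two deep units in the same group. The preceding argument therefore remains valid after any set of exchanges. This proves property 4. $\square$

## Appendix F. Proofs of Theorem 3.10 & Theorem 3.1

**Eliminating the slots.** For every bond $(p,p')$, consider the functional $F\mapsto F(p')-F(p)$. For every line $z$, also consider

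$$\Phi_z(F)=F(-1)+\sum_{\text{anchors in line }z}\big(F(\text{outer endpoint})-F(\text{inner endpoint})\big),$$

where all evaluations are in line $z$. Let $\Pi$ be the linear map consisting of all these functionals. It does not depend on the exchanges.

We first show that $\ker\Pi\subseteq U$ for every choice of exchanges. The vectors $z,z\oplus e_1,\dots,z\oplus e_r$ are affinely independent. By Theorem 3.8, the space $\mathbf 1_{H_u}\mathcal A$ therefore contains the indicator of the intersection of $H_u$ with each of its $q$ lines.

Thus, for every slot, $U$ contains a step function supported on its line whose only jump is at that slot. For a non-anchor slot, this function is $0$ at the point $-1$. For an anchor, it is $1$ there and its outward jump is $-1$. In either case, it lies in $\ker\Pi$.

Given $F\in\ker\Pi$, subtract multiples of these step functions to remove all jumps across slots. The result has no jumps across bonds either, so it is constant on each line. Each constant is zero because $\Phi_z$ vanishes. Hence $F\in U$.

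**The remaining matrix.** It now suffices to make $\Pi$ surjective on the functions

$$F=\sum_u\langle\eta_u,y\rangle\mathbf 1_{H_u}+\sum_{l=1}^rz_l\big(\langle\gamma_l,y\rangle+\beta_l\big), \tag{13}$$

where $\eta_u,\gamma_l\in\mathbb R^\kappa$ and $\beta_l\in\mathbb R$. These functions belong to $U$, because the cancelling units are positive exactly on the sets $\{y_i=1\}$. Let $R$ be the matrix of $(\eta,\gamma,\beta)\mapsto\Pi F$.

Associate each bond task with the row of its bond. Associate each anchor task with the row $\Phi_z$ of its line.

**The effect of one exchange.** Suppose a task has units $u,u'$ and vector $d$. Its exchange changes (13) by

$$\pm\langle\eta_u-\eta_{u'},y\rangle\mathbf 1_I, \tag{14}$$

where $I$ is the set of points between the two exchanged slots, in their line. This change does not depend on the other exchanges.

For a bond task, $I$ contains both endpoints of its bond and no point used by another functional. Only its own row changes, by $\pm\langle\eta_u-\eta_{u'},d\rangle$.

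For an anchor task, $I$ lies in the right tail, so only $\Phi_z$ can change. The function (14) vanishes at $-1$, and its jumps along the $+$ half sum to zero. Its jumps across anchors therefore sum to the negative of its jumps across the other gaps. Both boundary gaps of $I$ are anchors. By the definition of the anchor vector, the row again changes by $\pm\langle\eta_u-\eta_{u'},d\rangle$.

**Independence of the differences.** Form $R^\Delta$ by replacing each task row of $R$ with its difference under the corresponding exchange. Its rows fall into three blocks.

1. The $\kappa(M-100)$ task rows involve only $\eta$. By property 2 of Theorem 3.9, their vanishing forces $\eta_u$ to be constant on each group, and then on each of the 100 components. Their common kernel in the $\eta$-space has dimension $100\kappa$, so these rows are independent.
2. The rows of free bonds do not involve $\beta$. Their $\gamma$-parts are the tensors $z\otimes d$, which are independent by property 3.
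3. The remaining rows are $\Phi_{e_1},\dots,\Phi_{e_r}$. Their $\beta$-parts form the identity matrix.

The matrix is block triangular, so it has full row rank.

Choose a nonzero maximal minor of $R^\Delta$. Each exchange changes only its own row. By multilinearity, this minor is the alternating sum of the corresponding minors of $R$ over all sets of exchanges. At least one summand is nonzero. For that set of exchanges, $R$ has full row rank and the family is spanning. This proves Theorem 3.10. $\square$

**Theorem 3.1.** The family just obtained is balanced by Theorems 3.8 and 3.9. Hence Theorem 3.3 applies with $m_0=M+\kappa$. We have

$$(m_0+1)(n+1)=(n+1)M+r(\kappa+1)+(\kappa+1)^2.$$

By (3), $m_0$ is therefore the least integer satisfying

$$(m_0+1)(n+1)\ge2^n+104\kappa+(\kappa+1)^2.$$

Since $\kappa\le4\log_2n+4$, the last two terms total at most $17\log_2^2n$ for large $n$. Every $m$ in Theorem 3.1 thus satisfies $m\ge m_0$. Additional units can be made constant and absorbed into the affine term. $\square$

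## Appendix G. Proofs of Corollary 4.1 & Corollary 4.2

The RBM is a semialgebraic set of dimension at most $(m+1)(n+1)-1$, and its closure has the same dimension. This gives the standard lower bound (1).

The upper bounds follow from Theorem 3.1, since strictly positive distributions are dense and $n+1\ge17\log_2^2n$ for large $n$. If $n+1$ is an odd prime, Fermat's theorem gives $e(n)=n$.

**Density of the exceptions.** Put $E=17\log_2^2X$ and $Y=\log_2^9X$. It suffices to show that only $o(X)$ integers $d\le X$ divide $2^{d-1}+e$ for some integer $0\le e\le E$.

We use the standard fact that only $o(X)$ integers up to $X$ have all their prime factors below a bound $Y=X^{o(1)}$. Write any other $d$ as $pb$, with $p>Y$ prime. Fermat's theorem turns the divisibility condition into

$$p\mid2^{b-1}+e.$$

For $b\le Y$, each pair $(b,e)$ permits at most $Y+E$ primes. This accounts for only polylogarithmically many $d$.

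For $b>Y$, we have $p\le X/Y$. Let $o_p$ be the multiplicative order of 2 modulo $p$. Given $p$ and $e$, the integer $b$ lies in at most one residue class modulo $o_p$. The number of such $d$ is at most

$$(E+1)\Big(\frac XY+X\sum_{p>Y}\frac1{p\,o_p}\Big). \tag{15}$$

At most $t^2$ primes have $o_p\le t$, because they all divide $\prod_{i\le t}(2^i-1)$. Splitting the primes in $(P,2P]$ according to whether $o_p\le P^{1/3}$ bounds their contribution to the sum by $O(P^{-1/3})$. The whole sum is therefore $O(Y^{-1/3})$, and (15) is $O(X/\log X)$. This proves Corollary 4.1.

**ReLU networks.** The functions $a+\sum_{i=1}^mc_i[\ell_i]_+$ lie in finitely many spaces $\mathcal A+\sum_i\mathbf 1_{H_i}\mathcal A$, each of dimension at most $(m+1)(n+1)$. Covering all functions requires this number to be at least $2^n$. The upper bounds follow from the second conclusion of Theorem 3.1. $\square$
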